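# Property (Γ) and interpolation with a Hilbert space

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask when property $(\Gamma)$ of Ganichev and Kalton comes from a Hilbert space by complex interpolation. Every subspace of a quotient of $[H,Y]_\theta$, where $H$ is a Hilbert space, $Y$ is arbitrary and $0<\theta<1$, has property $(\Gamma)$, and we find the best constant. A real normed plane, or an Orlicz space $L_F(0,\infty)$ with the Luxemburg norm, is isometric to such a space if and only if its curvature, respectively $F''$, is an $A_\infty$ weight. Property $(\Gamma)$ requires only a doubling measure. In any subspace of a quotient of $[H,Y]_\theta$, the second derivative of the norm along a line missing the origin is locally in $L_r$ for $r<\frac12\big(1+1/\sin\frac{\pi\theta}{2}\big)$, and this bound cannot be increased.

## CONTENTS

1. Introduction
2. Property $(\Gamma)$ along an interpolation scale
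3. Analytic kernels
4. $A_\infty$ weights
5. Integrability of the second derivative

References

## 1. Introduction

Let $X$ be a real Banach space with unit sphere $S_X$. Complex spaces will also be regarded as real spaces. If $X$ is smooth, let $Jx$ be the norming functional of $x\in S_X$ and put
$$D(x,y)=1-\langle x,Jy\rangle,\qquad D^{s}(x,y)=D(x,y)+D(y,x),\qquad x,y\in S_X.$$
The space $X$ has *property $(\Gamma)$* if it is smooth and there is a constant $\beta$ such that
$$D(x,y)\le \beta D(y,x),\qquad x,y\in S_X. \tag{1.1}$$
This form of the definition is Proposition 4.1 of [13].

Ganichev and Kalton introduced the property in [12] because it makes the weak dual greedy algorithm converge for every dictionary. In [13] they verified it for the Schatten ideals $\mathcal S_p$, $1<p<\infty$, and for lattices which are $p$-convex and $q$-concave with constants one, $1<p<q<\infty$. They also proved that an Orlicz space $L_F(0,\infty)$ has $(\Gamma)$ exactly when $F''$ is a doubling measure. Later Caffarelli and Crandall [4] characterized $(\Gamma)$ in general by a doubling condition on the second derivatives of the functions $t\mapsto\|x+ty\|$.

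The Schatten ideals are complex interpolation spaces between a Hilbert space and some other space. By a theorem of Pisier [15], so are the function lattices just mentioned. The interpolation theorem of [13] makes no use of this, since it needs $(\Gamma)$ at both endpoints. We therefore ask: *does a Hilbert space at one endpoint always produce property $(\Gamma)$, and which spaces with $(\Gamma)$ are produced in this way?*

For $0<\theta<1$, let $\mathcal H_\theta$ be the class of real Banach spaces isometric to a subspace of a quotient of $[H,Y]_\theta$. Here $(H,Y)$ is any compatible pair of complex Banach spaces in which $H$ is a Hilbert space, and subspaces and quotients are taken over the reals. Let $\mathcal H=\bigcup_\theta\mathcal H_\theta$. In the terminology of [16], $[H,Y]_\theta$ is strictly $(1-\theta)$-Hilbertian. Subspaces of quotients of a more general class of $\theta$-Hilbertian spaces are characterized in [16] by operator inequalities. We look instead for conditions on the shape of the unit sphere, and all our results are isometric.

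We show that every $X\in\mathcal H_\theta$ satisfies (1.1) with
$$\beta_\theta=\frac{1+\sin(\pi\theta/2)}{1-\sin(\pi\theta/2)},$$
and that this constant is optimal. Moreover $D^{1/2}$ is equivalent to a Hilbertian metric (Theorem 3.4). Thus the weak dual greedy algorithm converges in every space in $\mathcal H$. A related argument shows that $(\Gamma)$ passes from one interior space of any complex interpolation scale to all the other interior spaces (Theorem 2.2).

We answer the second half of the question for real normed planes and for the spaces $L_F(0,\infty)$ with the Luxemburg norm. Such a space belongs to $\mathcal H$ if and only if its curvature, respectively $F''$, is a Muckenhoupt $A_\infty$ weight (Theorem 4.3). In these two classes, then, $(\Gamma)$ differs from $\mathcal H$ exactly as doubling measures differ from $A_\infty$ weights.

Since $A_\infty$ weights have higher integrability, a Hilbert endpoint smooths the norm however rough $Y$ may be. We determine the critical exponent. If $X\in\mathcal H_\theta$ and $x,y\in X$ are linearly independent, then the second derivative of $\|x+ty\|$ is locally in $L_r$ for
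$$r<r_\theta=\frac{\beta_\theta}{\beta_\theta-1}=\frac12\Big(1+\frac1{\sin(\pi\theta/2)}\Big).$$
For each $r>r_\theta$ this fails in some Orlicz space in $\mathcal H_\theta$ (Theorems 5.1 and 5.2). We do not decide the case $r=r_\theta$. The $L_p$-spaces are not extremal, since $L_p=[L_2,L_1]_\theta$ has the larger critical exponent $\frac12(1+1/\theta)$.

The closest earlier work is that of Fantato and Ferenczi [10]. They continue an interpolation family across its Hilbertian boundary by antiduality, and use Harnack's inequality to obtain bi-Hölder estimates for Daher's maps between spheres [7]. Theorem 3.4 uses the same two ingredients. We apply them to the pairing of an extremal function with a dual extremal function, and this gives a two-sided comparison with $D$. The use of kernels is in the spirit of Pisier's treatment of Schur multipliers in [16]. The exponent $r_\theta$ has the form of Astala's exponent for Jacobians of quasiconformal maps [1], and the gain from symmetry in Harnack's inequality is an idea of Smirnov [17]. The examples use complex powers of a weight, as in Coifman and Meyer [6], and an iterated splitting like the staircase laminates of Faraco [11].

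We write $A\approx B$ if $A/B$ is bounded above and below by positive constants independent of the variables.

## 2. Property (Γ) along an interpolation scale

Let $\Pi(X)$ be the set of pairs $(x,x^*)\in S_X\times S_{X^*}$ with $\langle x,x^*\rangle=1$. Let $\beta(X)\in[1,\infty]$ be the least constant such that
$$1-\langle x,y^*\rangle\le\beta(X)\,(1-\langle y,x^*\rangle),\qquad (x,x^*),(y,y^*)\in\Pi(X).$$

**Lemma 2.1.** *$X$ has property $(\Gamma)$ if and only if $\beta(X)<\infty$.*

**Proof.** We need only show that $\beta(X)=\infty$ when $X$ is not smooth. Choose $x\in S_X$ and $v\in X$ so that $N(t)=\|x+tv\|$ has a corner at $0$. After adding a multiple of $x$ to $v$, we may assume that $N'(0+)=0$ and $N'(0-)=-a<0$. There is $(x,x^*)\in\Pi(X)$ with $\langle v,x^*\rangle=-a$.

For small $t>0$ let $y_t=(x+tv)/N(t)$ and choose $(y_t,y_t^*)\in\Pi(X)$. Then $\langle v,y_t^*\rangle$ is a subgradient of $N$ at $t$, so it tends to $0$ as $t\downarrow0$. Hence
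$$1-\langle x,y_t^*\rangle=1-N(t)+t\langle v,y_t^*\rangle=o(t),$$
whereas $1-\langle y_t,x^*\rangle=at+o(t)$. $\square$

We use the notation of [2] for the complex method. The map $z\mapsto\tan(\pi z/2)$ takes the strip $0<\operatorname{Re}z<1$ conformally onto the right half-plane. So Harnack's inequality for a nonnegative harmonic function $u$ on the strip gives
$$u(\eta)\le h\,u(\theta),\qquad h=h(\theta,\eta)=\max\Big\{\frac{\tan(\pi\theta/2)}{\tan(\pi\eta/2)},\frac{\tan(\pi\eta/2)}{\tan(\pi\theta/2)}\Big\}. \tag{2.1}$$

**Theorem 2.2.** *Let $(X_0,X_1)$ be a compatible pair of complex Banach spaces and let $X_\theta=[X_0,X_1]_\theta$. Then*
$$\beta(X_\eta)\le h(\theta,\eta)^2\beta(X_\theta),\qquad 0<\theta,\eta<1.$$
*In particular, if one of the spaces $X_\theta$, $0<\theta<1$, has property $(\Gamma)$, then all of them do.*

**Proof.** We may assume that $\beta(X_\theta)<\infty$ and that $X_0\cap X_1$ is dense in $X_0$ and in $X_1$. Then $X_s^*=[X_0^*,X_1^*]^s$ isometrically for $0<s<1$ ([2], Theorem 4.5.1).

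Let $p=(x,x^*)\in\Pi(X_\eta)$, and regard $x^*$ as a complex functional. Choose $f_n^p$ in the unit ball of $\mathcal F(X_0,X_1)$, with values in a finite-dimensional subspace of $X_0\cap X_1$, so that $f_n^p(\eta)\to x$. Choose $g_n^p$ in the unit ball of $\mathcal G(X_0^*,X_1^*)$ so that $(g_n^p)'(\eta)\to x^*$. For two such pairs $p,q$, the function
$$u_n^{pq}(z)=1-\operatorname{Re}\langle f_n^p(z),(g_n^q)'(z)\rangle$$
is harmonic. It is nonnegative because the two factors lie in the unit balls of $X_{\operatorname{Re}z}$ and its dual.

Since $u_n^{pp}(\eta)\to0$, (2.1) gives $u_n^{pp}(\theta)\to0$. By the Bishop–Phelps–Bollobás theorem [3], the distance from $(f_n^p(\theta),(g_n^p)'(\theta))$ to $\Pi(X_\theta)$ tends to zero. Therefore
$$u_n^{pq}(\eta)\le h\,u_n^{pq}(\theta)\le h\beta(X_\theta)\,u_n^{qp}(\theta)+o(1)\le h^2\beta(X_\theta)\,u_n^{qp}(\eta)+o(1).$$
Let $n\to\infty$. $\square$

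**Remark.** The scale of Schatten ideals passes through the Hilbert space $\mathcal S_2$. So Theorem 5.8 of [13] is a special case.

## 3. Analytic kernels

Let $\Sigma=\{z:|\operatorname{Re}z|<1\}$. An *admissible kernel* on a set $S$ is a family of functions $K_z:S\times S\to\mathbb C$, $z\in\Sigma$, such that:

- (i) $K_z(s,t)$ is analytic in $z$ and real for real $z$.
- (ii) $|K_z(s,t)|\le1$ and $K_z(s,s)=1$.
- (iii) $K_{i\tau}$ is positive semidefinite for every $\tau\in\mathbb R$.

These conditions imply that $K_{-z}(s,t)=K_z(t,s)$, since the two sides agree on the imaginary axis.

**Proposition 3.1.** *If $X\in\mathcal H_\theta$, then there is an admissible kernel on $\Pi(X)$ with $K_\theta(p,q)=\langle x,y^*\rangle$ for all $p=(x,x^*)$ and $q=(y,y^*)$.*

**Proof.** Write $X$ as a quotient of a closed real subspace $E$ of $Z=[H,Y]_\theta$. We may assume that $H\cap Y$ is dense in $H$ and in $Y$. Then $Z^*=[H^*,Y^*]_\theta$ isometrically ([2], Corollary 4.5.2).

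Let $p=(x,x^*)\in\Pi(X)$. The vector $x$ is a limit of images of vectors in the open unit ball of $E$. The functional on $E$ induced by $x^*$ extends to the real part of a complex functional of norm one on $Z$. We can therefore choose $f_n^p$ in the unit ball of $\mathcal F(H,Y)$, with values in a finite-dimensional subspace of $H\cap Y$, and $g_n^p$ in the unit ball of $\mathcal F(H^*,Y^*)$, so that the functions $\varphi_n^{pq}(z)=\langle f_n^p(z),g_n^q(z)\rangle$ satisfy
$$\lim_{n\to\infty}\operatorname{Re}\varphi_n^{pq}(\theta)=\langle x,y^*\rangle .$$
These functions are analytic on $0<\operatorname{Re}z<1$, continuous on the closure, and bounded by one.

Let $\omega$ be harmonic measure at $\theta$. Then $\int(1-\operatorname{Re}\varphi_n^{pp})\,d\omega\to0$. If $G_n^p(\tau)\in H$ represents the functional $g_n^p(i\tau)$, then
$$\|f_n^p(i\tau)-G_n^p(\tau)\|_H^2\le2\big(1-\operatorname{Re}\varphi_n^{pp}(i\tau)\big).$$
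It follows that $\varphi_n^{pq}(i\tau)-(f_n^p(i\tau)\,|\,f_n^q(i\tau))_H$ tends to zero in $L_2(\omega)$ on the imaginary axis.

Let $\varphi^{pq}$ be the weak\* limit of $\varphi_n^{pq}$ in $H^\infty$ along a fixed free ultrafilter. For any finite set of pairs, the matrix of boundary values $(\varphi^{pq}(i\tau))$ is positive semidefinite for almost every $\tau$. In particular it is Hermitian. By Morera's theorem, the formula $\varphi^{pq}(z)=\overline{\varphi^{qp}(-\bar z)}$ continues $\varphi^{pq}$ analytically to $\Sigma$. By continuity, the matrices are then positive semidefinite for every $\tau$. The maximum principle gives $\varphi^{pp}\equiv1$. Now put
$$K_z(p,q)=\tfrac12\big(\varphi^{pq}(z)+\overline{\varphi^{pq}(\bar z)}\big).\qquad\square$$

There is a converse, with an arbitrarily small loss in the parameter.

**Proposition 3.2.** *Let $K$ be an admissible kernel on $S$ and let $0<\eta<\theta<1$. Then there are a space $Z=[H,Y]_\theta$, with $H$ a Hilbert space, and maps $\Phi,\Psi$ from $S$ into the unit balls of $Z$ and $Z^*$, such that $\langle\Phi s,\Psi t\rangle=K_\eta(s,t)$.*

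**Proof.** For $0\le\sigma\le1$ let $W_\sigma=L_2(\mathbb R,e^{2\sigma\lambda}d\lambda;\mathbb C^2)$. Then $[W_0,W_1]_\theta=W_\theta$ isometrically. By Plancherel's theorem,
$$U_\sigma u(\tau)=(2\pi)^{-1/2}\int u(\lambda)e^{\lambda(\sigma+i\tau)}\,d\lambda$$
defines a unitary map of $W_\sigma$ onto $L_2(\mathbb R;\mathbb C^2)$. Put
$$m_{st}(z)=\operatorname{diag}\big(K_z(s,t),K_{-z}(s,t)\big).$$
The operator $U_\sigma^{-1}m_{st}(\sigma+i\,\cdot)U_\sigma$ is a contraction on $W_\sigma$, where for $\sigma=1$ we use boundary values. By Cauchy's theorem, its action on smooth compactly supported functions does not depend on $\sigma$. So these operators are restrictions of a single operator $T_{st}$ on $W_0+W_1$, and $T_{ss}=I$.

Define $R_s:W_0+W_1\to\ell_\infty(S;W_0+W_1)$ by $R_su=(T_{st}u)_{t\in S}$, and let $Q_t$ be the $t$-th coordinate map. Put $Y=\ell_\infty(S;W_1)$. Then $R_s:W_1\to Y$ and $Q_t:Y\to W_1$ are contractions.

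By (iii), the formula
$$\|(u_s)\|^2=\sum_{s,t}(T_{st}u_s\,|\,u_t)_{W_0}$$
defines a Hilbertian seminorm on finitely supported families in $W_0$. The Cauchy–Schwarz inequality gives $\|\sum_sT_{st}u_s\|_{W_0}\le\|(u_s)\|$ for every $t$. Thus $(u_s)\mapsto\sum_sR_su_s$ extends to a contraction from the associated Hilbert space into $\ell_\infty(S;W_0)$. Let $H$ be its range, with the quotient norm. Then $H$ is a Hilbert space, and $R_s:W_0\to H$ and $Q_t:H\to W_0$ are contractions. By interpolation, so are $R_s:W_\theta\to Z$ and $Q_t:Z\to W_\theta$.

Let $P_\pm(\tau)\,d\tau$ be the harmonic measure at $\eta$ for the strip $|\operatorname{Re}z|<\theta$, restricted to the line $z=\pm(\theta+i\tau)$. Then $e=U_\theta^{-1}(\sqrt{P_+},\sqrt{P_-})$ is a unit vector of $W_\theta$. Put $\Phi s=R_se$ and $\Psi t=(Q_t\,\cdot\,|\,e)_{W_\theta}$. We obtain
$$\langle\Phi s,\Psi t\rangle=\int K_{\theta+i\tau}(s,t)P_+(\tau)\,d\tau+\int K_{-\theta-i\tau}(s,t)P_-(\tau)\,d\tau=K_\eta(s,t).\qquad\square$$

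**Corollary 3.3.** *Suppose $X$ is smooth, $0<\eta<1$, and there is an admissible kernel on $S_X$ with $K_\eta(x,y)=\langle x,Jy\rangle$. Then $X\in\mathcal H_\theta$ for every $\theta\in(\eta,1)$.*

**Proof.** Take $\Phi,\Psi$ from Proposition 3.2. For real scalars $a_j$ and $x_j\in S_X$,
$$\Big\|\sum a_jx_j\Big\|=\sup_{y\in S_X}\Big\langle\sum a_j\Phi x_j,\Psi y\Big\rangle\le\Big\|\sum a_j\Phi x_j\Big\|.$$
Hence $\Phi x\mapsto x$ extends to a contraction from the closed real span of $\Phi(S_X)$ to $X$. It maps the unit ball onto the unit ball, so it is a quotient map. $\square$

**Theorem 3.4.** *If $X\in\mathcal H_\theta$, then $X$ has property $(\Gamma)$ and $\beta(X)\le\beta_\theta$. There is a map $M$ from $S_X$ into the unit sphere of a Hilbert space such that*
$$\cos\tfrac{\pi\theta}2\,\|Mx-My\|^2\le D^s(x,y)\le\frac{\|Mx-My\|^2}{\cos\frac{\pi\theta}2},\qquad x,y\in S_X. \tag{3.1}$$
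*The supremum of $\beta([H,Y]_\theta)$ over all compatible pairs with $H$ a Hilbert space is equal to $\beta_\theta$.*

**Proof.** Let $K$ be given by Proposition 3.1. The function $\chi(z)=\tan\frac{\pi(1+z)}4$ maps $\Sigma$ conformally onto the right half-plane. It satisfies $\chi(-z)=1/\chi(z)$ and $\chi(\theta)^2=\beta_\theta$. Harnack's inequality, applied to $1-\operatorname{Re}K_z(p,q)$, gives
$$1-K_\theta(p,q)\le\beta_\theta\big(1-K_{-\theta}(p,q)\big)=\beta_\theta\big(1-K_\theta(q,p)\big).$$
Thus $\beta(X)\le\beta_\theta$. By Lemma 2.1, $X$ has $(\Gamma)$, and we may identify $\Pi(X)$ with $S_X$.

Since $K_0$ is real and positive semidefinite, we can write $K_0(x,y)=(Mx\,|\,My)$ for unit vectors $Mx$ in a real Hilbert space. Consider
$$u(z)=2-\operatorname{Re}\big(K_z(x,y)+K_{-z}(x,y)\big).$$
Then $u(0)=\|Mx-My\|^2$ and $u(\theta)=D^s(x,y)$. The function $u$ is even, nonnegative and harmonic. It is therefore a nonnegative harmonic function of the variable $\tan^2(\pi z/4)$ in the unit disc. Harnack's inequality now gives (3.1), because
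$$\frac{1-\tan^2(\pi\theta/4)}{1+\tan^2(\pi\theta/4)}=\cos\frac{\pi\theta}2 .$$

For the last assertion, let $S=\{s,t\}$ and $\varepsilon>0$. Define an admissible kernel by
$$K_z(s,t)=K_{-z}(t,s)=\frac{1-\varepsilon\chi(z)}{1+\varepsilon\chi(z)},\qquad K_z(s,s)=K_z(t,t)=1.$$
For $0<\eta<\theta$, Proposition 3.2 gives a space $Z=[H,Y]_\theta$ with
$$\beta(Z)\ge\frac{1-K_\eta(s,t)}{1-K_\eta(t,s)}.$$
The right side tends to $\beta_\eta$ as $\varepsilon\to0$. Let $\eta\to\theta$. $\square$

## 4. $A_\infty$ weights

For a weight $w$ and a bounded interval $I$, write $w(I)=\int_Iw$ and $\langle w\rangle_I=w(I)/|I|$. A nonzero locally integrable $w\ge0$ on $\mathbb R$ belongs to $A_\infty$ if and only if there is a constant $C$ such that
$$\langle w\rangle_I^{1/2}\le C\langle w^{1/2}\rangle_I \tag{4.1}$$
for every $I$. In that case $w>0$ almost everywhere, $w\,dt$ is doubling, and for some $\delta>0$
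$$\langle w^r\rangle_I\approx\langle w\rangle_I^r,\qquad-\delta\le r\le1+\delta. \tag{4.2}$$
These facts are standard; see [5] and Chapter V of [18].

**Lemma 4.1.** *Let $\mu$ be a locally finite nonatomic measure on an interval $I_0$. Suppose that*
$$(|I|\mu(I))^{1/2}\le C\sum_j(|I_j|\mu(I_j))^{1/2}$$
*whenever a compact interval $I\subset I_0$ is partitioned into finitely many intervals $I_j$. Then $d\mu=w\,dt$, and (4.1) holds for all such $I$ with the same constant $C$.*

**Proof.** Let $w$ be the density of the absolutely continuous part of $\mu$. Let $w_n$ equal $\mu(I_j)/|I_j|$ on each interval $I_j$ of the $n$-th dyadic partition of $I$. Then $\sqrt{w_n}\to\sqrt w$ almost everywhere. The convergence also holds in $L_1(I)$, since the sequence is bounded in $L_2(I)$. Therefore
$$(|I|\mu(I))^{1/2}\le C\int_I\sqrt w\le C(|I|w(I))^{1/2}.$$
Both assertions follow. $\square$

The next lemma is our means of producing admissible kernels. Let $\Omega$ be an open disc or an open rectangle, symmetric about both axes. Let $\psi:\Sigma\to\Omega$ be the conformal map with $\psi(0)=0$ and $\psi'(0)>0$. It preserves both axes.

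**Lemma 4.2.** *Let $X$ be smooth and let $z_0\in\Omega$ be positive. For $x,y\in S_X$, let $B_z(x,y)$ and $g_z(x)$ be analytic in $z\in\Omega$ and real for real $z$. Put*
$$D_z^\pm(x,y)=g_z(x)+g_{-z}(y)\mp B_z(x,y).$$
*Assume that:*

- (a) *$B_z$ is positive semidefinite for imaginary $z$, and $D_z^+(x,x)=0$ for all $z$ and $x$.*
- (b) *$D_z^+(x,y)$ and $D_z^-(x,y)$ are never both zero, and $\operatorname{Re}\big(D_z^+\overline{D_z^-}\big)\ge0$.*
- (c) *$B_{z_0}(x,y)=(g_{z_0}(x)+g_{-z_0}(y))\langle x,Jy\rangle$.*

*Then $X\in\mathcal H_\theta$ whenever $\psi^{-1}(z_0)<\theta<1$.*

**Proof.** By (b), $g_z(x)+g_{-z}(y)$ does not vanish, and
$$K_z(x,y)=\frac{B_z(x,y)}{g_z(x)+g_{-z}(y)}$$
has modulus at most one. By (a), $K_z(x,x)=1$. If $z$ is imaginary, then $g_{-z}=\overline{g_z}$ and $2\operatorname{Re}g_z(x)=B_z(x,x)>0$. Hence
$$K_z(x,y)=\int_0^\infty e^{-\lambda g_z(x)}B_z(x,y)\overline{e^{-\lambda g_z(y)}}\,d\lambda$$
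is positive semidefinite. Apply Corollary 3.3 to $K_{\psi(z)}$. $\square$

We now attach a measure $\mu_X$ on $\mathbb R$ to each of two kinds of space.

Let $F$ be a nonzero Orlicz function, extended to be even on $\mathbb R$, and let $X=L_F(0,\infty)$ with the Luxemburg norm. We put $\mu_X=F''$. If $F$ is continuously differentiable and satisfies the $\Delta_2$-condition, then $X$ is smooth, $S_X=\{x:\int F(x)=1\}$, and $Jy=F'(y)/\int yF'(y)$. In that case
$$D(x,y)=\frac{\int\big(F(x)-F(y)-F'(y)(x-y)\big)}{\int yF'(y)},\qquad x,y\in S_X, \tag{4.3}$$
and the denominator is bounded above and below.

Next let $X$ be $\mathbb R^2$ with some norm. Put $e(t)=(\cos t,\sin t)$, $N(t)=\|e(t)\|$ and $u=e/N$. We let $\mu_X=N+N''$, which is a positive $\pi$-periodic measure. If $X$ is smooth, this is the curvature measure of the unit circle, up to a positive continuous factor. In that case $\xi=Ju=Ne+N'e'$ satisfies $d\xi=e'\,d\mu_X$, and so
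$$D(u(s),u(t))=\frac1{N(s)}\int_t^s\sin(s-v)\,d\mu_X(v). \tag{4.4}$$
Let $I$ be the interval with endpoints $s$ and $t$. If $\mu_X$ is doubling, then by considering the middle third of $I$ we get
$$D(u(s),u(t))\approx|I|\mu_X(I),\qquad 0<|s-t|\le\pi. \tag{4.5}$$

**Theorem 4.3.** *Let $X$ be a real normed plane, or an Orlicz space $L_F(0,\infty)$ with the Luxemburg norm. The following are equivalent:*

- (i) *$X\in\mathcal H$.*
- (ii) *$X$ is smooth and $D(x,y)\approx\|Mx-My\|^2$ for some map $M$ from $S_X$ into a Hilbert space.*
- (iii) *$X$ is smooth and $D^{1/2}$ is equivalent to a metric on $S_X$.*
- (iv) *$d\mu_X=w\,dt$ with $w\in A_\infty$.*

**Proof.** (i) $\Rightarrow$ (ii) follows from Theorem 3.4. If (ii) holds, then $X$ has $(\Gamma)$ and so is strictly convex ([13], Theorem 4.4). Thus $M$ is injective, and (iii) follows.

(iii) $\Rightarrow$ (iv). There is a constant $C$ such that, for all finite sequences in $S_X$,
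$$D^s(x_0,x_n)^{1/2}\le C\sum_{j=1}^nD^s(x_{j-1},x_j)^{1/2}. \tag{4.6}$$

Suppose first that $X$ is a plane. By (4.4), $D^s(u(s),u(t))\approx|I|\mu_X(I)$ for $|I|\le\pi/2$. Lemma 4.1 gives $d\mu_X=w\,dt$, and (4.1) for these intervals. Since $D(x,y)>0$ for $x\ne y$, $w$ does not vanish almost everywhere on any interval. By periodicity, both sides of (4.1) are then bounded above and below for $|I|\ge\pi/2$. So $w\in A_\infty$.

Now let $X=L_F$. Since (iii) implies $(\Gamma)$, $F$ is tame by Theorem 5.1 of [13]. In particular $F$ is continuously differentiable, positive away from $0$, and satisfies the $\Delta_2$-condition. Take disjoint sets $A,B$ of measures $\varepsilon$ and $1/F(1)$. For fixed $s$ and small $\varepsilon$, choose $c_\varepsilon(s)>0$ so that
$$x_s=s1_A+c_\varepsilon(s)1_B\in S_X.$$
Then $c_\varepsilon(s)=1+O(\varepsilon)$. Since $F'$ is continuous, the contribution of $B$ to the numerator of (4.3) is $o(\varepsilon)$. Hence
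$$\lim_{\varepsilon\to0}\varepsilon^{-1}D^s(x_s,x_t)=\frac{F(1)}{F'(1)}\,|I|\mu_X(I).$$
Now (4.6) and Lemma 4.1 give (iv).

(iv) $\Rightarrow$ (i) *for Orlicz spaces.* Since $w\,dt$ is doubling, $F$ is tame ([13], Proposition 2.10), and so (4.3) applies. For an even function $q_z$ on $\mathbb R$, define
$$a_z(s)=\int_0^sq_z,\qquad F_z(s)=\int_0^sq_za_{-z},\qquad d_z(s,t)=F_z(s)+F_{-z}(t)-a_z(s)a_{-z}(t). \tag{4.7}$$
Then $a_z$ is odd, $F_z$ is even, $F_z+F_{-z}=a_za_{-z}$, and
$$d_z(s,t)=\int_t^s\!\!\int_t^vq_z(v)q_{-z}(v')\,dv'\,dv. \tag{4.8}$$

Take $q_z=w^{(1-z)/2}$. By (4.2), the functions
$$z\mapsto\frac{d_z(s,t)}{|I|w(I)},\qquad s\ne t,$$
are analytic and uniformly bounded on $|\operatorname{Re}z|<1+2\delta$. For real $z$ they are also uniformly bounded below. To see this, restrict $v$ and $v'$ in (4.8) to opposite halves of $I$, and use (4.2) and doubling. By Cauchy's estimates, there is a rectangle $\Omega\supset[-1,1]$ on which all these functions are nonzero and have argument in $[-\pi/4,\pi/4]$. On $\Omega$ we also have
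$$|d_z(s,t)|\le C(s-t)(F'(s)-F'(t))\le C'(F(s)+F(t)).$$
Since $F_z(s)=d_z(s,0)$, we may therefore define analytic functions
$$g_z(x)=\int F_z(x),\qquad B_z(x,y)=\int a_z(x)a_{-z}(y),\qquad x,y\in S_X. \tag{4.9}$$

We check the hypotheses of Lemma 4.2. Condition (a) holds because $a_{-z}=\overline{a_z}$ for imaginary $z$. Condition (b) holds because $D_z^\pm(x,y)=\int d_z(\pm x,y)$. Finally, $a_1(s)=s$, $a_{-1}=F'$ and $F_1=F$. So
$$B_1(x,y)=\int xF'(y),\qquad g_1(x)+g_{-1}(y)=\int yF'(y),$$
which is (c) with $z_0=1$.

(iv) $\Rightarrow$ (i) *for planes.* Here $N$ is continuously differentiable, so $X$ is smooth. We follow the same plan, but must now keep the deformed curve closed. Let $z$ range over the rectangle $|\operatorname{Re}z|<1+2\delta$, $|\operatorname{Im}z|<1$. Put
$$U_z(s)=\frac12\int_{s-\pi}^sw(v)^{(1-z)/2}\,\big(u'(v),e'(v)\big)\,dv\in\mathbb C^2\oplus\mathbb C^2.$$
Then $U_z(s+\pi)=-U_z(s)$ and $U_z'=w^{(1-z)/2}(u',e')$. The first component of $U_1$ is $u$, and the second component of $U_{-1}$ is $\xi$. Define
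$$B_z^0(s,t)=U_z(s)^{T}\begin{pmatrix}1-z^2&\frac{1+z}2\\[2pt] \frac{1-z}2&1-z^2\end{pmatrix}U_{-z}(t),$$
where the entries of the matrix act as scalars on $\mathbb C^2$. Then $B_1^0(s,t)=\langle u(s),\xi(t)\rangle$ and $B^0_{-z}(t,s)=B^0_z(s,t)$. For imaginary $z$ the matrix is positive definite, so $B_z^0$ is positive semidefinite.

Let $m(s)=c\int_0^s\sqrt w$, with $c$ chosen so that $m(s+\pi)=m(s)+\pi$. By (4.1),
$$1-\cos(m(s)-m(t))\approx|I|w(I),\qquad0<|s-t|\le\pi. \tag{4.10}$$
Write $\partial_1,\partial_2$ for the partial derivatives in the two variables, and put
$$\kappa(z)=-\frac1\pi\int_0^\pi\partial_1B_z^0(v,v)\,dv.$$
This function is bounded and real for real $z$. It is odd, because $B_z^0(v,v)$ is $\pi$-periodic. Also $\kappa(1)=0$, because $\langle u',\xi\rangle=0$. For a constant $\Lambda\ge\sup|\kappa|$ to be chosen below, set
$$B_z(s,t)=B_z^0(s,t)+\kappa(z)\sin(m(s)-m(t))+\Lambda(1-z^2)\cos(m(s)-m(t)),$$
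$$g_z(s)=\tfrac12B_z(0,0)+\int_0^s\partial_1B_z(v,v)\,dv.$$
By the choice of $\kappa$, $g_z$ is $\pi$-periodic. So these are functions on $S_X$, parametrized by $u$.

For imaginary $z$, the last two terms of $B_z$ form a nonnegative combination of $e^{\pm i(m(s)-m(t))}$. Hence $B_z$ is positive semidefinite. Differentiating in $s$ shows that $g_z(s)+g_{-z}(s)=B_z(s,s)$. This proves (a). Since $B_1=B_1^0$ and $g_1=g_{-1}=\frac12$, we have (c) with $z_0=1$.

It remains to check (b). We have
$$D_z^+(s,t)=\int_t^s\!\!\int_t^v\partial_1\partial_2B_z(v,v')\,dv'\,dv.$$
For $0<|s-t|\le\pi$ we may thus write
$$\frac{D_z^+(s,t)}{1-\cos(m(s)-m(t))}=h_{s,t}(z)+\Lambda(1-z^2), \tag{4.11}$$
where $h_{s,t}$ does not depend on $\Lambda$. By (4.2) and (4.10), the analytic functions $h_{s,t}$ are uniformly bounded, and hence equicontinuous near $[-1,1]$. They are real for real $z$. By (4.5), the values $h_{s,t}(\pm1)$ are uniformly bounded below by a positive constant.

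So for large $\Lambda$, the functions (4.11) are uniformly bounded below by a positive constant on $[-1,1]$. They are then nonzero, with argument in $[-\pi/4,\pi/4]$, on some rectangle $\Omega\supset[-1,1]$. Now $D_z^+$ is $2\pi$-periodic in each variable, and $D_z^-(s,t)=D_z^+(s+\pi,t)$. This gives (b), and Lemma 4.2 applies. $\square$

**Corollary 4.4.** *There are a normed plane and an Orlicz space which have property $(\Gamma)$ but do not belong to $\mathcal H$.*

**Proof.** The Riesz product
$$d\mu=\prod_{n\ge1}\big(1+\tfrac12\cos(2\cdot3^nt)\big)\,dt$$
is even, $\pi$-periodic, singular and doubling (see [18], Chapter I, §8.8). The Orlicz space with $F''=\mu$ has $(\Gamma)$ by Proposition 2.10 and Theorem 5.1 of [13]. The plane with $N(t)=\frac12\int_0^\pi|\sin(t-v)|\,d\mu(v)$ has $\mu_X=\mu$, so it has $(\Gamma)$ by (4.5). Neither space satisfies (iv). $\square$

**Remark.** Condition (iii) is modelled on the strong $A_\infty$ condition of David and Semmes [9]. The implications (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) $\Rightarrow(\Gamma)$ hold in every Banach space.

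**Problem.** Does (ii) imply (i) for every Banach space?

## 5. Integrability of the second derivative

We use the sharp one-dimensional form of Gehring's lemma, due to Korenovskii [14] and, for monotone functions, to D'Apuzzo and Sbordone [8]. Let $C>1$. Suppose that $v\ge0$ is square integrable on an interval and that $\langle v^2\rangle_I^{1/2}\le C\langle v\rangle_I$ for all subintervals $I$. Then $v\in L_p$ for $2\le p<p_0$, where $p_0>2$ solves $(p_0-1)^2=C^2p_0(p_0-2)$. Explicitly,
$$p_0=1+(1-C^{-2})^{-1/2}.$$

**Theorem 5.1.** *Let $X\in\mathcal H_\theta$, let $x,y\in X$ be linearly independent, and let $N(t)=\|x+ty\|$. Then $N'$ is locally absolutely continuous, and $N''$ is locally in $L_r$ for $1\le r<r_\theta$.*

**Proof.** Let $u(t)=(x+ty)/N(t)$. Then $\langle x+sy,Ju(t)\rangle=N(t)+(s-t)N'(t)$, and hence
$$N(s)D(u(s),u(t))+N(t)D(u(t),u(s))=(s-t)(N'(s)-N'(t)). \tag{5.1}$$
By (3.1) and the triangle inequality in Hilbert space, (4.6) holds with $C=1/\cos(\pi\theta/2)$. By (5.1), on any compact interval $I_0$ the measure $N''$ satisfies the hypothesis of Lemma 4.1 with constant
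$$\frac1{\cos(\pi\theta/2)}\Big(\frac{\max_{I_0}N}{\min_{I_0}N}\Big)^{1/2}.$$
Thus $N''$ is a function, and Gehring's lemma applies to $v=\sqrt{N''}$. As $I_0$ shrinks to a point, the corresponding exponent $p_0$ tends to $1+1/\sin(\pi\theta/2)=2r_\theta$. $\square$

**Theorem 5.2.** *Let $0<\theta<1$ and $r>r_\theta$. Then there are an Orlicz space $L_F(0,\infty)\in\mathcal H_\theta$, with the Luxemburg norm, and linearly independent $x,y\in L_F$, such that the second derivative of $\|x+ty\|$ is not locally in $L_r$.*

**Proof.** Put
$$\sigma(z)=\frac{2z}{1+z^2},\qquad\rho(z)=\frac{1+z^2}{1-z^2}.$$
We have $\sigma(\tan(\pi\theta/4))=\sin(\pi\theta/2)$ and $(2r-1)\sin(\pi\theta/2)>1$. So we can choose $0<R<1$ and $0<k<R\tan(\pi\theta/4)$ with
$$(2r-1)\sigma(k)>1.$$
Throughout the proof $|z|\le R$. We will apply Lemma 4.2 with $\Omega=\{|z|<R\}$ and $z_0=k$. Here $\psi(z)=R\tan(\pi z/4)$, so $\psi^{-1}(k)<\theta$.

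*Step 1: the values.* For $0<\varepsilon<1$ and $n\ge0$, define functions of $z$ by
$$p_n=\rho^{1/2}e^{-n\varepsilon\sigma},\qquad b_0=p_0,\qquad p_n=(1-\varepsilon)p_{n+1}+\varepsilon b_{n+1}. \tag{5.2}$$
Then $p_n(z)p_n(-z)=\rho(z)$. As $\varepsilon\to0$, we have $p_{n+1}/p_n\to1$ and $b_{n+1}/p_n\to1+\sigma$, uniformly in $n$ and $z$. Consequently each product
$$f(z)g(-z),\qquad f,g\in\{b_n,p_{n+1},b_{n+1}\}, \tag{5.3}$$
is uniformly close to one of the four functions
$$\rho,\qquad\rho(1+\sigma)=\frac{1+z}{1-z},\qquad\rho(1-\sigma)=\frac{1-z}{1+z},\qquad\rho(1-\sigma^2)=\frac1\rho.$$
Their values lie in a compact subset of the open right half-plane.

We can therefore fix $\varepsilon>0$, $\gamma<\pi/2$ and $c>0$ so that all the products (5.3), together with $1$, $\rho^{1/2}$ and $\rho$, take values in the convex set
$$V=\{\zeta:|\arg\zeta|\le\gamma,\ \operatorname{Re}\zeta\ge c\}.$$
We take $\varepsilon$ so small that, in addition, $b_n(\pm k)>0$ for all $n$ and
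$$(1-\varepsilon)e^{(2r-1)\varepsilon\sigma(k)}>1. \tag{5.4}$$
Finally fix $0<\eta<1/6$ with $\gamma+\eta+\arcsin6\eta<\pi/2$.

*Step 2: the splitting.* We construct even step functions $q_z^n$ on $\mathbb R$, and define $a_z^n,F_z^n,d_z^n$ by (4.7). At stage $n$ the line is divided into finitely many intervals, called pieces, on each of which $q_z^n$ is constant. The pieces do not depend on $z$. Some of them are called active. An active piece carries the value $p_n$, and both its neighbours carry $b_n$. We shall arrange that, for some $c_n>0$ and all $s\ne t$,
$$|\arg d_z^n(s,t)|\le\gamma+(1-2^{-n})\eta,\qquad|d_z^n(s,t)|\ge c_n(s-t)^2. \tag{5.5}$$

Let $q_z^0=p_0(z)$ on $\pm[1,1+3\ell]$ and $q_z^0=1$ elsewhere. Divide each of these two intervals into three equal pieces, and declare the middle ones active. By (4.8), $2d_z^0(s,t)/(s-t)^2\in V$, so (5.5) holds for $n=0$. Choose $\ell>0$ so small that
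$$|a_z^0(t)-t|\le\tfrac12\eta|t|,\qquad|F_z^0(t)-\tfrac12t^2|\le\tfrac12\eta t^2,\qquad t\in\mathbb R.$$

To pass from stage $n$ to stage $n+1$, cut every active piece into equal cells of length at most $h$, symmetrically about the origin. Split each cell in the proportions $\frac\varepsilon2:1-\varepsilon:\frac\varepsilon2$, and assign to the parts the values $b_{n+1},p_{n+1},b_{n+1}$. The middle parts are the new active pieces.

Let $L$ bound $|q_z^n|$ and $|q_z^{n+1}|$; it can be chosen independently of $h$. By (5.2), the integral over each cell is unchanged. Hence
$$|a_z^{n+1}-a_z^n|\le2Lh,\qquad|d_z^{n+1}(s,t)-d_z^n(s,t)|\le8L^2h|s-t|. \tag{5.6}$$
For the second estimate, replace the two factors in (4.8) one at a time, and integrate the difference first.

Let $\ell_n$ be the length of the shortest piece at stage $n$. If $|s-t|\ge\ell_n$, then (5.5) and (5.6) show that the relative change in $d_z^n(s,t)$ is at most $8L^2h/(c_n\ell_n)$. If $|s-t|<\ell_n$, then the interval between $s$ and $t$ lies in two adjacent pieces of stage $n$. When neither is active, $d_z^n(s,t)$ does not change. When one is active, $q_z^{n+1}$ takes only the values $b_n,p_{n+1},b_{n+1}$ on this interval, and so $2d_z^{n+1}(s,t)/(s-t)^2\in V$. Thus (5.5) holds at stage $n+1$ if $h$ is small enough.

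Nothing changes on $[-1,1]$, and $F_z^n(t)=d_z^n(t,0)$. By (5.6), we may therefore also choose $h$ so that
$$|a_z^{n+1}(t)-a_z^n(t)|\le2^{-n-2}\eta|t|,\qquad|F_z^{n+1}(t)-F_z^n(t)|\le2^{-n-2}\eta t^2.$$
It follows that $a_z^n,F_z^n,d_z^n$ converge to functions $a_z,F_z,d_z$. These are continuous in the real variables, analytic in $z\in\Omega$, and real for real $z$. They satisfy $F_z+F_{-z}=a_za_{-z}$ and the last identity in (4.7). Moreover $d_z(s,t)$ lies in the closed sector $|\arg\zeta|\le\gamma+\eta$, and
$$|a_z(t)-t|\le\eta|t|,\qquad|F_z(t)-\tfrac12t^2|\le\eta t^2,\qquad|d_z(s,t)-\tfrac12(s-t)^2|\le3\eta(s^2+t^2). \tag{5.7}$$

*Step 3: the Orlicz space.* The active pieces of stage $n$ have total length $2\ell(1-\varepsilon)^n$. Since $0<\sigma(k)<1$, the integral of $p_n(\pm k)$ over them tends to zero geometrically. So $q^n_{\pm k}$ converges locally in $L_1$ to a function which is positive almost everywhere. Thus $a_k$ and $a_{-k}$ are absolutely continuous, increasing, odd homeomorphisms of $\mathbb R$. Define $F$ by
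$$F(0)=0,\qquad F'(a_k(t))=a_{-k}(t).$$
Then $F$ is an even, continuously differentiable, convex function, and $F(a_k(t))=F_k(t)$. By (5.7), $F(s)\approx s^2$. Also $F(s)=s^2/2$ for $|s|\le1$.

For $x$ in the unit sphere of $L_F$, put $\tilde x=a_k^{-1}\circ x\in L_2(0,\infty)$. Define $g_z$ and $B_z$ by (4.9), with $\tilde x,\tilde y$ in place of $x,y$. Conditions (a) and (c) of Lemma 4.2 hold as before, now with $z_0=k$.

For (b), both numbers $D_z^\pm(x,y)=\int d_z(\pm\tilde x,\tilde y)$ lie in the sector $|\arg\zeta|\le\gamma+\eta$. For one choice of sign we have $\|\tilde x\mp\tilde y\|_2^2\ge\|\tilde x\|_2^2+\|\tilde y\|_2^2$. By (5.7), the corresponding number is nonzero and its argument is at most $\arcsin6\eta$ in absolute value. The choice of $\eta$ now gives (b). Hence $L_F\in\mathcal H_\theta$.

*Step 4: the second derivative.* Consider the pieces in $(0,\infty)$ which receive the value $b_{n+1}$ in passing to stage $n+1$. They are never altered afterwards. Their image under $a_k$ has measure $C_1(1-\varepsilon)^ne^{-n\varepsilon\sigma(k)}$, and on it
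$$F''=\frac{b_{n+1}(-k)}{b_{n+1}(k)}=C_2e^{2n\varepsilon\sigma(k)}.$$
Here $C_1,C_2>0$ do not depend on $n$. With $T=a_k(1+3\ell)$, it follows from (5.4) that
$$\int_0^T(F'')^r\,ds\ge C_1C_2^r\sum_{n\ge0}\big((1-\varepsilon)e^{(2r-1)\varepsilon\sigma(k)}\big)^n=\infty. \tag{5.8}$$

Take disjoint sets $A,B$ with $|A|=1/(2F(T))$ and $|B|=4$, and let $N(t)=\|1_B+t1_A\|$. For $0\le s\le T$ put
$$c(s)=\Big(\frac{1-|A|F(s)}2\Big)^{1/2}\in\big[\tfrac12,1\big].$$
Then $x_s=s1_A+c(s)1_B$ is a unit vector. It is a positive multiple of $1_B+t(s)1_A$, where $t(s)=s/c(s)$ is a bi-Lipschitz function of $s\in[0,T]$. By (4.3), there is $C_3>0$ such that
$$D^s(x_s,x_{s'})\ge C_3(s-s')(F'(s)-F'(s')),\qquad s,s'\in[0,T].$$
Combining this with (5.1), we get $N''(t(s))\ge C_4F''(s)$ almost everywhere on $[0,T]$, for some $C_4>0$. By (5.8), $N''$ is not in $L_r(0,t(T))$. $\square$

**Remark.** The ratio of the two constants in (3.1) cannot be reduced on $\mathcal H_\theta$. Otherwise the proof of Theorem 5.1 would give an exponent larger than $r_\theta$, contrary to Theorem 5.2.
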